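# ON THE CONVERGENCE OF RANDOMLY STARTED EM FOR NORMAL MIXTURES WITH A COMMON COVARIANCE

Claude

*Autonomous unpublished manuscript*

We study two questions for normal mixtures whose weights, means and common covariance matrix are all unknown: (i) does a random start keep the EM algorithm away from saddle points? (ii) does some random start lead it to the maximum likelihood estimate? The answer to (i) is no. For every univariate sample with nonzero skewness and any number $k\ge2$ of components, an open set of starting points is attracted to saddle points. For two components started from a coin-tossing partition of a sample from a skewed univariate law with six moments, we find the exact limiting probability of this event. The answer to (ii) is yes for a correctly specified two-component model with fixed weights and separation, in dimension $d=o(n^{1/4})$. Started from a random partition into equal halves, EM converges to the maximum likelihood estimate with probability tending to one. In fixed dimension, the coin-tossing partition has this property if and only if the true weights are equal.

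*Key words and phrases.* EM algorithm, normal mixture, unknown covariance, random start, saddle point, global convergence.

**1. Introduction.** Wu (1983) showed, under regularity conditions, that the limit points of the EM algorithm of Dempster, Laird and Rubin (1977) are stationary points of the likelihood. To conclude that they are local maxima he needed a further hypothesis, his condition (11), which is rarely checkable. Some such hypothesis is needed, since Murray (1977) had found an EM sequence that converges to a saddle point.

Murray's example uses exactly symmetric data and a start on a hyperplane. It has therefore become usual to regard convergence to a saddle point as an accident that a random perturbation removes; see McLachlan and Krishnan (2008). This view is supported by theorems showing that gradient methods avoid saddle points at which the Hessian has an ascent direction (Lee et al., 2016; Jin et al., 2016).

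We show that the view is wrong for one of the oldest applications of the algorithm, the normal mixture with a common covariance matrix (Day, 1969; Wolfe, 1970). Take a large sample from two widely separated univariate normal components of equal variance, with weights 0.2 and 0.8. Assign each observation to a component by tossing a coin, and run EM. With probability about 0.34 the two fitted components merge and the sequence converges to a saddle point. Yet the population likelihood has no local maximum other than the truth. If the sample is instead split at random into *equal* halves, the probability of failure tends to zero. The initial weights in the two schemes differ only by order $n^{-1/2}$.

The positive result goes beyond the global convergence theorems known to us, which take the covariance as known. For two components these are due to Xu, Hsu and Maleki (2016, 2018), Daskalakis, Tzamos and Zampetakis (2017) and Wu and Zhou (2021). The preprint arXiv:2612.34252 treats univariate location mixtures with free weights. With unknown covariance, Cai, Ma and Zhang (2019) require a start near the truth. The failures found by Jin et al. (2016) involve three or more components and come from bad local maxima.

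Formally, the model for $x\in R^d$ is

$$g(x\mid\phi)=\sum_{j=1}^k q_jN(x\mid\mu_j,\Sigma),$$

where $\phi=(q,\mu,\Sigma)$ has positive weights and positive definite $\Sigma$. Let $X$ have distribution $P$, either the empirical distribution of a sample or a population law. We assume that $P$ has six moments and a nonsingular covariance. The log-likelihood is $L(\phi)=E\log g(X\mid\phi)$. Since EM commutes with affine changes of the data, we may take $P$ to be *standardized*:

$$EX=0,\qquad EXX^T=I,\qquad \sup_{|u|=1}E(u\cdot X)^6\le B. \tag{1}$$

With $r_j(x)=q_jN(x\mid\mu_j,\Sigma)/g(x\mid\phi)$, the iteration $\phi\to\phi'$ is

$$q_j'=Er_j(X),\qquad q_j'\mu_j'=EXr_j(X),\qquad \Sigma'=I-\sum_jq_j'\mu_j'\mu_j'^T. \tag{2}$$

After one step the fitted mixture also has mean $0$ and covariance $I$. We call such a $\phi$ *matched*. The function maximized in the M-step has only one stationary point, so the stationary points of $L$ are exactly the fixed points of (2). At every other point, a step increases $L$ strictly.

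Among the fixed points are the *collapsed* points, with all $\mu_j=0$, $\Sigma=I$ and arbitrary weights. Their log-likelihood is $L_0$, that of the best single normal distribution. A *saddle point* is a stationary point every neighborhood of which contains both larger and smaller values of $L$.

We write $T$ and $K$ for the third and fourth cumulant tensors of $P$, and abbreviate

$$T(u)=T(u,u,u)=E(u\cdot X)^3,\qquad K(u)=E(u\cdot X)^4-3|u|^4 .$$

Tensors carry the operator norm. A prime on a variable denotes its next iterate, and $p$ counts iterations.

Sections 2.1 and 2.2 treat convergence to saddle points and do not assume that the model is correct. Sections 2.3 and 2.4 treat global convergence under a correct model. Section 3 collects the conclusions and can be read first.

**2. Does a random start find a maximum?** We first put the two-component algorithm in a convenient form. Code the component label as $J=\pm1$. A matched $\phi$ is determined by the model moments $s=EJ$ and $m=EJX$:

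$$q_{1,2}=\frac{1\pm s}2,\qquad \mu_{1,2}=\frac{\pm m}{1\pm s},\qquad \Sigma=I-\frac{mm^T}{1-s^2}.$$

The point $w=(s,m)$ ranges over the open unit ball of $R^{1+d}$, and $g_w$ denotes the corresponding mixture. Exchanging the labels sends $w$ to $-w$. The collapsed points are those with $m=0$. Put $\gamma(w)=|m|^2/(1-s^2)$, $\bar X=(1,X)$ and

$$\Phi_0(s)=\tfrac12\{(1+s)\log(1+s)+(1-s)\log(1-s)\},$$

$$\Phi(w)=\Phi_0(s)-\tfrac12\log\{1-\gamma(w)\},\qquad \Psi(\theta)=E\log\cosh(\theta\cdot\bar X).$$

The function $\Psi$ is convex. Also $\nabla^2\Phi$ is positive definite, because both terms of $\Phi$ are convex, the first has positive curvature in $s$, and the second has positive curvature in $m$. By Bayes' formula the posterior mean of $J$ is $\tanh(a+b\cdot x)$, where

$$a=\operatorname{artanh}s+\frac{s\gamma(w)}{1-|w|^2},\qquad b=\frac m{1-|w|^2},\qquad\text{that is,}\quad (a,b)=\theta:=\nabla\Phi(w).$$

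The iteration (2) and the gain $\ell=L-L_0$ are then

$$w'=E\bar X\tanh(\theta\cdot\bar X)=\nabla\Psi(\theta),\qquad \ell(w)=\Psi(\theta)-w\cdot\theta+\Phi(w). \tag{3}$$

To check the second formula, write the logarithm of the joint model density of $(J,x)$ as $G(x)+J(a+b\cdot x)$, with $G$ quadratic. Then $\log g_w=G+\log\{2\cosh(a+b\cdot x)\}$. Since $G$ has the same mean under $P$ as under the model, $EG+w\cdot\theta$ is the negative entropy of the joint model. That quantity equals $\Phi(w)-\log2+L_0$.

We use three consequences of (3):

$$\nabla\ell(w)=\nabla^2\Phi(w)\,(w'-w), \tag{4}$$

$$\ell(w')-\ell(w)\ge\Phi(w')-\Phi(w)-\theta\cdot(w'-w), \tag{5}$$

$$\ell(w)\le-\tfrac12\log\{1-\gamma(w')\}. \tag{6}$$

Differentiation gives (4). The two sides of (5) differ by $\Psi(\theta')-\Psi(\theta)-w'\cdot(\theta'-\theta)\ge0$. For (6), evaluate the tangent inequality for $\Psi$ at $\theta$ at the point $(\operatorname{artanh}s',0)$. This gives $\Psi(\theta)\le w'\cdot\theta-\Phi_0(s')$, and convexity of $\Phi$ then gives $\ell(w)\le\Phi(w')-\Phi_0(s')$.

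LEMMA 1. *Assume* (1). *Uniformly for $s$ in compact subsets of $(-1,1)$, as $m\to0$,*

$$\ell(w)=-\frac{sT(m)}{3(1-s^2)^2}+O(|m|^4). \tag{7}$$

*For $|w|\le\frac12$, with constants depending only on $B$ and not on $d$,*

$$\begin{aligned}
\ell(w)&=-\tfrac13sT(m)-\tfrac1{12}K(m)+O(|w|^6),\\
s'-s&=-\tfrac13T(m)+O(|m|^3|w|^2),\\
m'-m&=-sT(m,m,\cdot)-\tfrac13K(m,m,m,\cdot)+O(|m|^2|w|^3).
\end{aligned} \tag{8}$$

PROOF. Let $h=\log\cosh$. For two standardized laws $P_1,P_2$, formula (3) and Taylor's theorem give

$$\ell_{P_1}(w)-\ell_{P_2}(w)=\tfrac16h^{(3)}(a)(T_1-T_2)(b)+\tfrac1{24}h^{(4)}(a)(K_1-K_2)(b)+O(|b|^5).$$

First take $P_1=g_w$ and $P_2=N$, the standard normal law. The third and fourth cumulants of $g_w$ are $O(|m|^3)$, so the right side is $O(|m|^5)$. The information inequality gives $\ell_{g_w}(w)\ge0\ge\ell_N(w)$. Hence $\ell_N(w)=O(|m|^5)$.

Now take $P_1=P$ and $P_2=N$. Since $h^{(3)}=-2\tanh\,(1-\tanh^2)$ and $h^{(4)}(0)=-2$, we obtain (7). We also find that

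$$D(w)=\ell(w)+\tfrac13sT(m)+\tfrac1{12}K(m)$$

is both $O(|m|^3)$ and $O(|w|^5)$. As $D$ is even, its derivatives of order at most five vanish at $0$.

On $|w|\le\frac12$ the derivatives of $D$ up to order six are bounded in terms of $B$ alone. Indeed (1) bounds those of $\Psi$, and $\Phi$ is a fixed smooth function of $s$ and $|m|^2$. Thus $D=O(|w|^6)$, $\nabla_m^3D=O(|w|^3)$ and $\partial_s\nabla_m^3D=O(|w|^2)$. Taylor's theorem in $m$ gives $\nabla_mD=O(|m|^2|w|^3)$ and $\partial_sD=O(|m|^3|w|^2)$.

Finally, $\Phi$ is even in $s$ and in $m$ separately. So $(\nabla^2\Phi)^{-1}=I+O(|w|^2)$, with off-diagonal block $O(|m||w|)$. The last two lines of (8) now follow from (4). □

By (7), *if $T\ne0$, every collapsed point with $s\ne0$ is a saddle point.* Near such a point $\phi^*$ we have $L(\phi)\le L(\phi')=L_0+O(|\phi-\phi^*|^3)$. The Hessian therefore has no ascent direction, and the avoidance theorems quoted above do not apply.

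Likelihood expansions in skewness and kurtosis are familiar in tests of homogeneity (Goffinet, Loisel and Laurent, 1992). Dwivedi et al. (2020) studied the resulting slow convergence of EM when the data really are normal. For the convex duality behind (3) in general exponential families, see Kunstner, Kumar and Schmidt (2021).

2.1 *Saddle points that attract an open set.* Here $k$ is arbitrary.

THEOREM 1. *Let $k\ge2$. Suppose that $T(u)$, restricted to the unit sphere, has a local minimum with positive value and positive definite Hessian. For $d=1$ this means only that the skewness of $P$ is not zero. Then there is a nonempty open set of starting points from which EM converges to a collapsed point that is a saddle point of $L$.*

PROOF. Let $\phi$ be matched, with $\mu$ small and the weights in a compact subset of the open simplex. The $i$th derivatives of $r_j$ in $x$ are $O(|\mu|^i)$ uniformly in $x$, and direct differentiation gives

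$$\nabla^2r_j(0)=q_j\Big(\mu_j\mu_j^T-\sum_lq_l\mu_l\mu_l^T\Big)+O(|\mu|^3).$$

Under $g(\cdot\mid\phi)$ the means of $r_j$ and $Xr_j$ are $q_j$ and $q_j\mu_j$. This law has the same first two moments as $P$, and its third moments are $O(|\mu|^3)$. Expanding $r_j$ to second order in $x$ in (2), we get

$$q_j'-q_j=O(|\mu|^3),\qquad \mu_j'-\mu_j=\tfrac12T(\mu_j,\mu_j,\cdot)-\tfrac12\sum_lq_lT(\mu_l,\mu_l,\cdot)+O(|\mu|^3). \tag{9}$$

Put $v=(\mu_j-\mu_k)_{j<k}$. Then $(q,v)$ are coordinates on the matched points, and $|\mu_k|\le(1-q_k)|v|$. With $V(v)=(\frac12T(v_j,v_j,\cdot))_{j<k}$,

$$v'=v+V(v)+O\{(1-q_k)|v|^2\}+O(|v|^3). \tag{10}$$

The first error constant depends only on $T$ and $k$.

Let $u$ be the local minimizer and $\kappa=T(u)>0$. The first and second order conditions say that the symmetric matrix $T(u,\cdot,\cdot)$ has eigenvector $u$ with eigenvalue $\kappa$, and that all its eigenvalues exceed $\kappa/2+c$ for some $c>0$. Let $H$ be the block diagonal matrix with $k-1$ copies of it, and let $v^\circ=(-u,\dots,-u)$. For $\zeta\perp v^\circ$,

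$$V(v^\circ+\zeta)=-\tfrac\kappa2v^\circ-H\zeta+O(|\zeta|^2),\qquad H\zeta\perp v^\circ .$$

Write $v=\rho(v^\circ+\zeta)$ with $\zeta\perp v^\circ$. Choose a small $\eta>0$, then a closed ball $W$ of positive weight vectors with $q_k$ close to $1$, then a small $\bar\rho$. For $q\in W$, $|\zeta|<\eta$ and $0<\rho<\bar\rho$, the errors in (10) are at most $\eta^2\rho^2$. Hence

$$\rho'=\rho-\{\kappa/2+O(\eta^2)\}\rho^2,\qquad \rho'|\zeta'|\le\eta\rho\,[1-\{\kappa/2+c-O(\eta)\}\rho]<\eta\rho'.$$

So the conditions on $\rho$ and $\zeta$ persist as long as $q\in W$. By (9), the total movement of the weights is $O(\sum\rho_p^3)=O(\bar\rho^2)$. If $q$ starts in the concentric open ball of half the radius and $\bar\rho$ is small, it therefore never leaves $W$. Then $\rho_p\to0$ and the weights converge.

We have described a relatively open set of matched points. Its inverse image under the continuous map (2) is open in the whole parameter space. It is not empty, since it contains the points of the set whose weights are at the center of $W$.

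At the limit $q_k>\frac12$. Giving the first $k-1$ components a common mean produces a two-component submodel through the limit, with $s\ne0$. By (7) the limit is a saddle point. □

For $d\ge2$ the hypothesis is an open condition on $T$. It holds, for example, for nonzero multiples of $u_1^3+3u_1(u_2^2+\dots+u_d^2)$. The cone argument is a real version of a standard one for maps tangent to the identity; compare Hakim (1998). Unlike Murray's example, the conclusion survives small changes in both the data and the start.

2.2 *How often is the limit a saddle point?* From now on $k=2$. Given a sample $x_1,\dots,x_n$, choose $\xi_1,\dots,\xi_n\in[-1,1]$ independently of it. Give observation $i$ membership $(1+\xi_i)/2$ in the first component, and perform an M-step. For the standardized sample this yields

$$w_0=n^{-1}\sum_i\xi_i(1,x_i).$$

We consider two schemes.

INDEPENDENT START. The $\xi_i$ are independent, with a fixed common law of mean zero and variance $\sigma^2>0$. This includes coin tossing and uniformly distributed memberships.

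BALANCED START. A random subset of $\lfloor n/2\rfloor$ observations has $\xi_i=1$, and the others have $\xi_i=-1$.

In the settings below, these define a valid starting point with probability tending to one. For $\alpha>0$, or for $\alpha=0$ and $\beta<0$, put

$$A(\alpha,\beta)=\frac1\pi\arctan\frac{6\alpha}{\sqrt{\beta^2+12\alpha^2}-\beta}. \tag{11}$$

THEOREM 2. *Let the sample be drawn from a univariate law with six moments, absolute skewness $\alpha>0$ and excess kurtosis $\beta$. Use an independent start. As $n\to\infty$, the probability that EM converges to a collapsed saddle point tends to $A(\alpha,\beta)$. The probability that its log-likelihood eventually exceeds $L_0$ tends to $1-A(\alpha,\beta)$.*

The proof rests on two deterministic lemmas. We give the second in arbitrary dimension for later use. Fix $\alpha,\beta$ as in (11) and a unit vector $e$, and put

$$\tau=\|T+\alpha e^{\otimes3}\|+\|K-\beta e^{\otimes4}\| .$$

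In applications $e$ is oriented so that the population skewness of $e\cdot X$ is $-\alpha$. Let

$$\lambda=\tfrac12\big(\sqrt{\beta^2+12\alpha^2}-\beta\big)>0,\qquad\nu=\lambda+\beta\ge0,\qquad z=e\cdot m,\qquad y=3\alpha s+\lambda z .$$

Then $\lambda\nu=3\alpha^2$. By (8), apart from errors of order $(\tau+|w|^2)|m|^2|w|$, the part of $m$ orthogonal to $e$ does not move and

$$s'-s=\tfrac13\alpha z^3,\qquad z'-z=\tfrac13z^2(y-\nu z),\qquad y'-y=\tfrac13\lambda z^2y. \tag{12}$$

Up to the factor $z^2$ this system is linear, and the sign of $yz$ decides the outcome.

LEMMA 2. *Let $d=1$ and $\alpha>0$. Given $B$ and $R$, there is a $\delta>0$ such that EM converges to a collapsed saddle point whenever $\tau+|w_0|\le\delta$ and $-R\le z_0/y_0<0$.*

PROOF. By symmetry assume $z_0>0>y_0$. Suppose that at the current step

$$0<z\le z_0,\qquad |y_0|\le -y\le|y_0|+2\lambda(z_0-z). \tag{13}$$

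Since $\alpha>0$ and $z\le R|y|$, we have $|w|=O(|y|)=O(\delta)$. Thus (12), with its errors, reads

$$z'-z=\tfrac13z^2\{y(1+O(\delta))-\nu z\},\qquad y'-y=\tfrac13z^2y\{\lambda+O(\delta)\}.$$

For small $\delta$ it follows that $0<z'\le z-z^2|y_0|/6$ and $0\le y-y'\le2\lambda(z-z')$. So (13) persists, $z_p\to0$, and $y_p$ converges to a negative number. The limit has $s\ne0$. It is a saddle point because $\tau<\alpha$ implies $T\neq0$. □

LEMMA 3. *Given $\alpha,\beta,B$ and $R$, there are $\delta,\eta,C>0$, not depending on $d$, with the following property. If*

$$R^{-1}\le z_0/y_0\le R,\qquad \tau|w_0|^3+|w_0|^5\le\delta|y_0|^3, \tag{14}$$

*then $\ell(w_p)\ge\eta$ for some $p\le Cy_0^{-2}$.*

PROOF. Assume $y_0>0$. Put $r=z/y$ and $r^*=1/(\lambda+\nu)$, and enlarge $R$ so that $2/R<r^*<R/2$. We choose a small $\epsilon$, then $y^*$ small in terms of $\epsilon$, then $\delta$ small in terms of both. Implied constants do not depend on these choices. Since $y_0=O(|w_0|)$, (14) gives $\tau+|w_0|^2=O(\delta)$.

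We claim that, up to and including the first step at which $y>y^*$,

$$R^{-1}\le r\le R,\qquad y\ge y_0,\qquad |w|\le|w_0|+C_1(y-y_0), \tag{15}$$

for a suitable constant $C_1$. If (15) holds and $y\le y^*$, the errors in (12) are

$$O(\tau|w|^3+|w|^5)=O\{(\delta+y^{*2})y^3\}\le\epsilon y^3 .$$

With $h=z^2/(3r^*)$ we obtain

$$y'-y=\tfrac13\lambda z^2y\{1+O(\epsilon)\},\qquad r'=(1-h)r+h\{r^*+O(\epsilon)\}. \tag{16}$$

Also $|w'-w|=O(y^3)\le C_1(y'-y)$, where $C_1$ depends only on $\alpha,\beta,R$. This proves the claim.

By (16), $y'-y$ is at least a constant multiple of $y^3$. So $y$ first exceeds $y^*$ at a step $p=O(y_0^{-2})$. The sum of the $h$'s up to that step is at least a constant multiple of $\log(y^*/y_0)$, which is large for small $\delta$. Hence $r_p=r^*+O(\epsilon)$. Moreover $|w_p|=O(y^*)$. At that step the first line of (8) gives

$$\ell=\frac{z^3(y-\lambda z)}9-\frac{\beta z^4}{12}+O(\tau|w|^4+|w|^6)=z^4\Big\{\frac{\nu+3\lambda}{36}+O(\epsilon)\Big\}.$$

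As $z\ge y^*/R$, this is bounded below by a positive constant. □

PROOF OF THEOREM 2. By the law of large numbers, the standardized sample satisfies (1) with a fixed $B$ and has $\tau\to0$, almost surely as $n\to\infty$. Given the sample, Lyapunov's theorem shows that $\sqrt n\,(s_0,z_0)$ tends in law to $N(0,\sigma^2I_2)$.

The linear forms $y=3\alpha s+\lambda z$ and $z$ make an angle $\arctan(3\alpha/\lambda)$. Hence $\Pr(y_0z_0<0)\to A(\alpha,\beta)$. The ratios $|w_0|/|y_0|$ and $|w_0|/|z_0|$ are bounded in probability. Apply Lemmas 2 and 3, letting $n\to\infty$ and then $R\to\infty$. The two probabilities in the theorem have lower limits at least $A$ and $1-A$. The two events are disjoint because EM never decreases $L$, and the result follows. □

The same difficulty affects another common start, which takes equal weights, the sample variance, and two randomly chosen observations as means. If the standardized means are $c\pm h$, the next iterate is $h(-c,1)+O(h^3)$ in the coordinates $(s,z)$. Lemma 2 applies when $c$ lies in a compact interval to the right of $\lambda/(3\alpha)$ and $h\neq0$ is small. If the law in Theorem 2 has a positive density, this start therefore reaches a saddle point with probability bounded away from zero as $n\to\infty$.

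2.3 *The likelihood under a correct model.* Now let $P=g_{w^*}$, with $w^*=(s^*,m^*)$ and $m^*\ne0$. After standardization, every two-component mixture with a common covariance and distinct means has this form.

THEOREM 3. *Let $P=g_{w^*}$ with $m^*\ne0$, in any dimension.*

(a) *The stationary points of $L$ are $\pm w^*$ and the collapsed points. The points $\pm w^*$ are nondegenerate global maxima. If the true weights are unequal, all collapsed points are saddle points.*

(b) *An EM sequence whose log-likelihood ever exceeds $L_0$ converges geometrically to $w^*$ or $-w^*$. Along every other EM sequence the fitted distributions converge weakly to $N(0,I)$.*

PROOF OF (a). Let $w$ be a fixed point with $m\ne0$, and suppose first that $d=1$. By (1) and (3), the difference $f=g_{w^*}-g_w$ is orthogonal to every function

$$F(x)=F_2(x)+F_1(x)\tanh(a+bx), \tag{17}$$

where $F_i$ is a polynomial of degree at most $i$. Suppose $f\not\equiv0$.

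We first show that $f$ has at most four zeros. Let $\sigma_0^2$ be the smaller of the component variances of the two mixtures. The other mixture is also a location mixture of normals with variance $\sigma_0^2$. So, for a positive measure $\omega$,

$$\pm f(x)/N(x\mid0,\sigma_0^2)=\int e^{lx}\,d\omega(l)-c_1e^{l_1x}-c_2e^{l_2x}.$$

Applying $(d/dx-l_1)^2(d/dx-l_2)^2$ gives $\int(l-l_1)^2(l-l_2)^2e^{lx}d\omega(l)$. If this is positive, Rolle's theorem allows at most four zeros. Otherwise $\omega$ is carried by $\{l_1,l_2\}$ and there is at most one.

Next we count the zeros of a nonzero $F$, with multiplicity. They are those of $(F_2-F_1)+(F_2+F_1)e^{2(a+bx)}$. By Rolle's theorem there are at most three if $\deg F_2\le1$, and at most five otherwise. In the latter case the function has the same sign at $\pm\infty$, so there are at most four.

Thus any set of at most four points is the exact set of sign changes of some nonzero $F$. For up to two points take a polynomial. For three or four points solve the linear equations, with $\deg F_2\le1$ or $\deg F_2\le2$ respectively. Taking the sign changes of $f$ gives $\int fF\ne0$, a contradiction. Hence $g_w=g_{w^*}$, and $w=\pm w^*$ by the identifiability of normal mixtures. The argument that $g_w=g_{w^*}$ did not require $m^*\ne0$.

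For general $d$, put $u=m/|m|$ and $U=u\cdot X$. The law of $U$ is $g_{(s^*,u\cdot m^*)}$, and $(s,|m|)$ is a fixed point for that law. After relabeling the true components if necessary, the univariate result gives $s=s^*$ and $|m|=u\cdot m^*$. Therefore

$$\xi:=\tanh(a+b\cdot X)=E(J\mid U),$$

where $J$ is the true label.

Let $v=m^*-m$, which is orthogonal to $u$, and let $V=v\cdot X$. Given $J$, the pair $(U,V)$ is normal with a covariance not depending on $J$. So $V=c_1U+c_2J+Z$, with $Z$ independent of $(U,J)$. From $\operatorname{Cov}(V,U)=0$ we get $c_1=-c_2|m|$. The fixed point equation $EX\xi=m$ then gives

$$0=\operatorname{Cov}(V,\xi)=c_2(\operatorname{Var}\xi-|m|^2).$$

But $\operatorname{Var}\xi>\operatorname{Cov}(\xi,U)^2=|m|^2$, because $\xi$ is not an affine function of $U$. Hence $c_1=c_2=0$ and $|v|^2=\operatorname{Cov}(V,J)=0$. This proves $w=w^*$.

By the information inequality, $\pm w^*$ are the only global maxima and $\ell(w^*)>0$. The Hessian there is minus the Fisher information. A vanishing score would give $G_1(x)N(x\mid\mu_1,\Sigma)+G_2(x)N(x\mid\mu_2,\Sigma)\equiv0$, where the polynomials $G_j$ are the weighted complete-data scores. The ratio of the two densities is not a rational function, so $G_1=G_2=0$ and the parameter direction is zero. Thus the maxima are nondegenerate.

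If the weights are unequal, then $T\ne0$. Collapsed points with $s\ne0$ are saddle points by (7). The one with $s=0$ is a limit of these and has the same value of $L$, so it is also a saddle point. □

Part (b) follows from a lemma that also covers samples.

LEMMA 4. *Fix $s^*$, $|m^*|>0$, $B$ and $\eta>0$. There are $R,\delta,c,C>0$, not depending on $d$, with the following property. Let $\hat P$ satisfy* (1), *let $\hat\Psi,\hat\ell$ be its functions in* (3), *and let $\Psi$ be that of $g_{w^*}$. Suppose*

$$\sup_{|\theta|\le R}|\hat\Psi(\theta)-\Psi(\theta)|\le\delta. \tag{18}$$

*Then the likelihood for $\hat P$ has exactly two global maxima $\pm\hat w$. Every EM sequence for $\hat P$ with $\hat\ell(w_0)\ge\eta$ converges to one of them, with error at most $Ce^{-cp}$.*

PROOF. We may assume $\eta<\ell(w^*)/2$. The population functions $\Psi$, $\Phi$ and $\ell$ are invariant under orthogonal maps of $R^d$ that fix $m^*$. Their values along any line are therefore those of a problem with $d\le3$. This makes the compactness bounds below independent of $d$.

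We first show that, given $c_1>0$, there is a $c_2>0$ such that for large $R$ and $\delta\le1$,

$$\gamma(w')\ge c_1\quad\text{implies}\quad|w'|\le1-c_2 . \tag{19}$$

Write $w'=\hat E\xi\bar X$ with $|\xi|\le1$. Since $m'=\hat E(\xi\mp1)X$, Hölder's inequality gives $|m'|=O\{(1-|s'|)^{3/4}\}$. Hence $\gamma(w')=O\{(1-|s'|)^{1/2}\}$. So $\gamma(w')\ge c_1$ bounds $1-|s'|$, and then $|m'|$, away from zero.

Let $u=w'/|w'|$. From $|t|-\log2\le\log\cosh t\le|t|$ and (18),

$$|w'|\le\hat E|u\cdot\bar X|\le E|u\cdot\bar X|+(\delta+\log2)/R .$$

Under $g_{w^*}$, the variable $|u\cdot\bar X|$ has second moment one, and it is nonconstant unless the $R^d$ part of $u$ vanishes. That part has norm at least $|m'|$. By compactness $E|u\cdot\bar X|$ is bounded away from one, which proves (19).

By (6) and (19), the iterates $w_1,w_2,\dots$ lie in a fixed closed ball $\mathcal B$ about $0$ of radius less than one. Enlarge $\mathcal B$ to contain $\pm w^*$ in its interior. Then enlarge $R$ beyond $1+\sup_{\mathcal B}|\nabla\Phi|$. The third derivatives of $\hat\Psi-\Psi$ are bounded, so (18) and Taylor's theorem along lines show that its first two derivatives are $O(\delta^{1/3})$ on $\nabla\Phi(\mathcal B)$. Thus $\hat\ell-\ell=(\hat\Psi-\Psi)\circ\nabla\Phi$ is $O(\delta^{1/3})$ in $C^2(\mathcal B)$.

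By Theorem 3(a), $\ell$ is strongly concave on two small balls about $\pm w^*$. On the rest of $\mathcal B$ it is bounded away from its maximum, and its gradient is bounded away from zero wherever $\ell\ge\eta/2$. For small $\delta$, the even function $\hat\ell$ therefore has exactly two maximizers $\pm\hat w$ in $\mathcal B$. These are its only stationary points in $\mathcal B\cap\{\hat\ell\ge\eta\}$. On that set

$$\hat\ell(\hat w)-\hat\ell(w)\le C_1|\nabla\hat\ell(w)|^2\le C_2|w'-w|^2\le C_3\{\hat\ell(w')-\hat\ell(w)\},$$

where the last two inequalities come from (4) and (5). Hence the likelihood gap and the step lengths decrease geometrically, and the sequence converges geometrically to $\hat w$ or $-\hat w$.

Finally, start EM at any $\phi$, matched or not, whose likelihood is at least that of $\hat w$. The sequence converges to $\pm\hat w$, so its likelihood is constant. Thus $\phi$ is a fixed point and equals $\pm\hat w$. □

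PROOF OF THEOREM 3(b). The first assertion is Lemma 4 with $\hat P=P$. Suppose $\ell(w_p)\le0$ for all $p$. If $\gamma(w_p)$ did not tend to zero, (19) would give a limit point in the open ball with $m\ne0$. By (5) it would be a fixed point, and it would have $\ell\le0$, contrary to (a). So $\gamma(w_p)\to0$. Since $\|\Sigma-I\|=\sum_jq_j|\mu_j|^2=\gamma(w)$, the fitted laws tend to $N(0,I)$. □

Counting sign changes is a classical method for univariate mixtures; see Lindsay (1995) and Kalai, Moitra and Valiant (2010). Here the equation for the unknown variance supplies the fifth dimension of the family (17), which is exactly what is needed against four sign changes.

2.4 *Convergence to the maximum likelihood estimate.* Fix $q\in(0,1)$ and $\Delta>0$. Consider a mixture of two normal laws in $R^d$ with weights $q$ and $1-q$, a common covariance, and Mahalanobis distance $\Delta$ between the means. Put $\bar q=q(1-q)$ and $\gamma^*=\bar q\Delta^2/(1+\bar q\Delta^2)$. In the discriminant direction the absolute skewness and excess kurtosis are

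$$\alpha=\gamma^{*3/2}\,|1-2q|/\sqrt{\bar q},\qquad\beta=\gamma^{*2}(1-6\bar q)/\bar q . \tag{20}$$

Note that $\alpha=0$ only if $q=\frac12$, and then $\beta<0$. We say that EM *succeeds* if it converges to a global maximum of the sample likelihood.

THEOREM 4. *Draw a sample of size $n$ from such a mixture, with $q,\Delta$ fixed and $d^4/n\to0$. With probability tending to one the maximum likelihood estimate exists and is unique up to labeling. Moreover:*

(a) *From a balanced start, EM succeeds with probability tending to one. After $O_P(n)$ steps, $w_p$ converges geometrically, with constants not depending on $n$ or $d$.*

(b) *From an independent start, the probability of success has lower limit at least $1-A(\alpha,\beta)$. In particular it tends to one if $q=\frac12$.*

(c) *If $q\ne\frac12$ and $d$ is fixed, the probability that an independent start leads to a collapsed saddle point has a positive lower limit. For $d=1$ it tends to $A(\alpha,\beta)$, and the probability of success tends to $1-A(\alpha,\beta)$.*

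PROOF OF (a) AND (b). By affine equivariance we may take the population to be standardized. We may also suppose that its first coordinate carries the mixture and has skewness $-\alpha$. The other coordinates are then independent standard normals. With $e$ the first basis vector, the population cumulants are $-\alpha e^{\otimes3}$ and $\beta e^{\otimes4}$.

We use the following Bernstein inequality (Kuchibhotla and Chakrabortty, 2022, Theorem 3.1). Let $j\ge2$, and let the $W_i$ be independent copies of $W$, where $E\exp(|W|^{2/j}/C_0)\le2$. For $t\ge1$, with probability at least $1-2e^{-t}$,

$$\Big|n^{-1}\sum W_i-EW\Big|\le C(j,C_0)\big(\sqrt{t/n}+t^{j/2}/n\big).$$

The variables $u\cdot X$ with $|u|=1$ are uniformly sub-Gaussian. Apply the inequality to $(u\cdot X)^j$ on a net of the sphere with $e^{O(d)}$ points. For $2\le j\le6$, the $j$th sample moment tensor differs from its mean by $O_P(\sqrt{d/n}+d^{j/2}/n)$. The sample mean $\bar x$ is $O_P(\sqrt{d/n})$.

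Standardize the sample by $x\mapsto S^{-1/2}(x-\bar x)$, where $S$ is the sample covariance. Then (1) holds for a fixed $B$ with probability tending to one, and

$$\tau=O_P(\sqrt{d/n}).$$

Since $\log\cosh$ is 1-Lipschitz, symmetrization and the contraction inequality bound the left side of (18) by $O_P(R\sqrt{d/n})$ before standardization. Standardization changes it by the same order. So for each fixed $\eta$, Lemma 4 applies with probability tending to one. This proves existence and uniqueness.

Under either start, $|w_0|=O_P(\sqrt{d/n})$ by a second moment calculation. For the independent start, $\sqrt n(s_0,z_0)$ tends in law to $N(0,\sigma^2I_2)$ as before. For the balanced start, $|s_0|\le1/n$, and $\sqrt n\,z_0$ tends to $N(0,1)$ by the central limit theorem for sampling without replacement. Its Lindeberg condition follows from (1). In both cases $1/|y_0|=O_P(\sqrt n)$, and so

$$\frac{\tau|w_0|^3+|w_0|^5}{|y_0|^3}=O_P\Big(\frac{d^2}{\sqrt n}+\frac{d^{5/2}}n\Big)=o_P(1).$$

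For the balanced start, $z_0/y_0\to1/\lambda$ in probability. Lemma 3 followed by Lemma 4 proves (a). For the independent start, $\Pr(R^{-1}\le z_0/y_0\le R)$ tends to $1-A(\alpha,\beta)$ when $n\to\infty$ and then $R\to\infty$. The same two lemmas prove (b). □

PROOF OF (c). For $d=1$, combine (b) with Theorem 2. Let $d\ge2$. To leading order the population cumulants do not move the coordinates orthogonal to $e$, so we must follow their sampling errors. Put $\varepsilon=n^{-1/2}$ and write the cumulants of the standardized sample as

$$T=-\alpha e^{\otimes3}+\varepsilon\tilde T,\qquad K=\beta e^{\otimes4}+\varepsilon\tilde K .$$

By the delta method, $(\tilde T,\tilde K)$ has a normal limit law. By the conditional central limit theorem, $w_0/\varepsilon$ tends to $N(0,\sigma^2I_{1+d})$ and is asymptotically independent of $(\tilde T,\tilde K)$.

Call an entry of $\tilde T$ *transverse* if at most one of its indices is $1$. Multiplication by $S^{-1/2}=I+O_P(\varepsilon)$ changes transverse entries of $T$ by only $O_P(\varepsilon^2)$. Up to $o_P(1)$, the distinct transverse entries of $\tilde T$ are therefore $\sqrt n$ times the sample means of

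$$X_1(X_iX_j-\delta_{ij}),\qquad X_iX_jX_l-\delta_{ij}X_l-\delta_{il}X_j-\delta_{jl}X_i\qquad(2\le i\le j\le l).$$

These variables are nonzero and orthogonal, so their limit law has full support.

Write $m=(z,t,v)\in R\times R\times R^{d-2}$. Choose a point in the support of the limit law of $(\tilde T,\tilde K)$ whose transverse entries are those of the cubic form

$$3zt^2-t^3-3t|v|^2 .$$

Constants below may depend on this point. Fix a small $\delta>0$, and suppose that $(\tilde T,\tilde K)$ lies within $\delta^2$ of the point. Consider the region

$$-2\varepsilon\le s\le-\varepsilon/2,\qquad0<t\le\delta^2\varepsilon,\qquad0\le z\le\delta t,\qquad|v|\le\delta t. \tag{21}$$

There the three components of $\tilde T(m,m,\cdot)$ are $t^2\{1+O(\delta)\}$, $-t^2\{1+O(\delta)\}$ and $-2tv+O(\delta^2t^2)$. For large $n$, the term in $\tilde K$ and the remainder in the last line of (8) are both $O(\delta^2\varepsilon|s|t^2)$. With $h=\varepsilon|s|t$, (8) becomes

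$$\begin{aligned}
z'&=z-\alpha|s|z^2\{1+O(\delta)\}+ht\{1+O(\delta)\},& t'&=t-ht\{1+O(\delta)\},\\
v'&=(1-2h)v+O(\delta^2ht),& s'&=s+O(z^3+\varepsilon t^3).
\end{aligned}$$

For small $\delta$ and large $n$ we get $0<t'<t$, $z'\ge0$ and $|v'|\le\delta t'$. Since $z-\frac12\alpha|s|z^2$ is increasing on the relevant range, we also get

$$z'\le\delta t-\tfrac12\alpha|s|\delta^2t^2+2ht\le\delta t(1-2h)\le\delta t'$$

as soon as $8\varepsilon\le\alpha\delta^2$.

It remains to control $s$. Put $G=z+4t$. Then

$$G-G'\ge|s|\big(\tfrac12\alpha z^2+\varepsilon t^2\big)\ge|s'-s|,$$

where the second inequality uses $z\le t\le2\delta^2|s|$. The total movement of $s$ is thus at most $G_0\le5\delta^2\varepsilon$. If $w_0$ satisfies (21) and $-\frac32\varepsilon<s_0<-\varepsilon$, the whole sequence therefore stays in (21). Then $t_p\to0$, so $m_p\to0$, and $s_p$ has a nonzero limit. By (7) the limit is a saddle point.

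The conditions on $(\tilde T,\tilde K)$ and on $w_0/\varepsilon$ each contain a fixed open set of positive limiting probability. Asymptotic independence completes the proof. □

**3. Summary of the behavior of randomly started EM.** All statements concern normal mixtures with unknown weights, means and common covariance.

(i) For univariate data with nonzero skewness and any $k\ge2$, EM converges to a saddle point from an open set of starts. Thus Wu's condition (11) cannot be replaced by the assumption that the data and the start are generic. In higher dimensions the same holds under the open condition on $T$ in Theorem 1.

(ii) Suppose two components are fitted from an independent start to a sample from a skewed univariate law with six moments. The limiting probability of a collapsed saddle point depends only on the skewness and kurtosis, through (11). Good separation does not remove it. Under a correct model, (20) gives the following values as $\Delta\to\infty$.

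| Smaller true weight | 0.4 | 0.3 | 0.2 | 0.1 |
|---|---|---|---|---|
| Limiting probability of a saddle point | 0.17 | 0.27 | 0.34 | 0.40 |

(iii) Under a correct two-component model in any dimension, the population likelihood has no stationary points other than the truth and the single normal fit. Population EM converges to the truth exactly when its log-likelihood exceeds $L_0$ at some step.

(iv) Under that model, with fixed weights and separation and $d^4/n\to0$, a random split into equal halves leads to the maximum likelihood estimate with probability tending to one. In fixed dimension, coin tossing does so if and only if the true weights are equal. A random partition should therefore be balanced exactly.

(v) In fixed dimension either start lies at distance of order $n^{-1/2}$ from $w=0$. By (8), order $n$ iterations are needed even to double that distance. Small likelihood increments near $L_0$ are thus no evidence that a maximum has been reached.

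(vi) We have not determined the limiting failure probability of the independent start for $d\ge2$, and we do not claim that the condition $d^4/n\to0$ is sharp. Our global convergence results do not cover three or more components.
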